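\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\slide}{\mbox{\sc Slide}}
\newcommand{\regular}{\mbox{\sc Regular}}
\newcommand{\Fp}{\mathbb{F}_p}

\begin{document}

\title{The Intersection Encoding of SLIDE\\ Has the Optimal Space Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much space is needed to encode $\slide_j$, which applies a
constraint of arity $k$ at every $j$th position of a sequence of $n$
variables with $d$ values. The intersection encoding of Bessiere et al.\
uses binary constraints and $O(nd^{\max(k-j,\lceil k/2\rceil)})$ values. We
prove that this exponent is optimal for all fixed $j\le k$. More generally,
for encodings of fixed arity $a$ on which generalised arc consistency detects
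disentailment, the optimal exponent is $\max(k-j,\lceil k/a\rceil)$. The
lower bound holds for an explicit constraint and needs no complexity
assumption. It is tight up to a factor $(nd)^{o(1)}$, even if the encoding
may also use polynomially many clauses of any length. We obtain similar
bounds for table constraints, for \regular, and for $X+Y=Z$.
\end{abstract}

\section{INTRODUCTION}

Rosters and production plans are full of rules about short runs of
consecutive decisions. A hospital may forbid a morning shift soon after a
night shift. A paint shop may limit the colour changes among any five
successive cars. Bessiere, Hebrard, Hnich, Kiziltan and Walsh proposed the
$\slide_j$ constraint for such rules \cite{slide}. It applies a constraint of
arity $k$ to a window that advances $j$ variables at a time. They propagate
it with the \emph{intersection encoding}, a binary network with
$O(nd^{\max(k-j,\lceil k/2\rceil)})$ values for $n$ variables of domain size
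$d$. This exponent looks like an artefact of the construction. It stops
falling at $j=k/2$, although the overlap between windows keeps shrinking, and
it is rounded up when $k$ is odd.

We show that it is the right exponent. Throughout, the arities are fixed and
the bounds are for the worst slid constraint. First, among encodings of arity
$a$ on which propagation detects disentailment, the least number of values is
$nd^{\max(k-j,\lceil k/a\rceil)}$, up to a factor $(nd)^{o(1)}$. The network
may have any structure, and may also contain polynomially many clauses of any
length. Second, once $n$ exceeds a constant times $\log d$, the lower bound
$nd^{k-j}$ holds up to a polylogarithmic factor. For $j=1$ this matches the
space bound in Theorem~3 of \cite{slide}. Third, the method applies to other
constraints. For instance, a CNF encoding of $X+Y=Z$ of polynomial size needs
$d^{2-o(1)}$ variables if unit propagation is to detect disentailment. All
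these bounds concern encodings. They do not restrict arbitrary propagation
algorithms.

\section{SLIDE AND ITS ENCODINGS}\label{sec:enc}

Let $C$ have arity $k$ and let $1\le j\le k$. The \emph{windows} of
$X_1,\ldots,X_n$ are the subsequences $X_{ij+1},\ldots,X_{ij+k}$ with
$0\le i\le (n-k)/j$. The constraint $\slide_j(C,[X_1,\ldots,X_n])$ says that
every window satisfies $C$. A constraint is \emph{generalised arc consistent}
(GAC) if each value of each of its variables belongs to a satisfying tuple
within the current domains. Logarithms are to base 2. Hidden constants may
depend on the parameters that we call fixed.

Let $G$ be a constraint on $X_1,\ldots,X_n$ and let $a\ge2$. An \emph{$a$-ary
encoding} of $G$ is a constraint network on the $X_i$ and any further
variables, whose solutions, restricted to the $X_i$, are exactly the
solutions of $G$. Each of its constraints either has arity at most $a$, or is
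a \emph{long clause}, that is, a clause on more than $a$ Boolean variables.
We write $m$ for the number of long clauses. The \emph{space} $S$ of the
encoding is the sum of its domain sizes. To \emph{propagate} the encoding is
to enforce GAC on all its constraints. The encoding \emph{detects
disentailment} if propagation empties a domain whenever the domains of the
$X_i$ are restricted so that $G$ has no solution. This is weaker than
achieving GAC on $G$.

CNF encodings are a special case. Suppose a formula encodes $G$, with a
Boolean variable $x_{i,v}$ standing for $X_i=v$. Add the variables $X_i$ and
the binary constraints $x_{i,v}\Leftrightarrow X_i=v$. We get a binary
encoding on which propagation includes unit propagation. Its space is at most
three times the number of Boolean variables.

We start with the upper bound, which is a direct extension of the
intersection encoding to arity $a$.

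\begin{theorem}\label{thm:upper}
Fix $k$, $j$ and $a$, and let $t=\max(k-j,\lceil k/a\rceil)$. For every $C$
on $d$ values, $\slide_j(C,[X_1,\ldots,X_n])$ has an $a$-ary encoding that
achieves GAC, has space $O(nd^t)$, and has no long clauses.
\end{theorem}
\myproof
Since $t\le k\le at$, we can cover each window by $a$ runs of $t$ consecutive
variables, with the first run starting the window and the last run ending it.
For each window and each of its runs, introduce a variable whose values are
the $t$-tuples. On the $a$ variables of a window, post a constraint saying
that their tuples agree and together satisfy $C$. Since $t\ge k-j$, the last
run of a window and the first run of the next both contain the overlap of the
two windows. Post a binary constraint saying that they agree on it. Finally,
channel each $X_i$ that lies in a window to one run containing it.

The windows containing $X_i$ are consecutive, so all copies of $X_i$ agree in
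a solution. The network is therefore an encoding. It is Berge acyclic, so
every value that survives propagation belongs to a solution \cite{beeri}.
\myqed

For example, take $k=7$ and $j=1,\ldots,7$. The exponents are
$6,5,4,4,4,4,4$ with binary constraints and $6,5,4,3,3,3,3$ with ternary
constraints. We shall see that none of them can be lowered.

For this we need a description of the fixpoints of an arbitrary encoding. An
\emph{atom} is a pair of a variable and one of its values, so there are $S$
atoms. A \emph{state} is a set of atoms that describes non-empty domains on
which every constraint is GAC. Each solution of the encoding is a state, and
a union of states is a state. Propagation returns the largest state within
the given domains, and fails if there is none. Hence, \emph{if the encoding
detects disentailment, then every state includes a solution of $G$}.

A \emph{requirement} consists of a \emph{head} and a family of
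\emph{witnesses}. The head is an atom or the symbol $\top$. Each witness is a
set of at most $a-1$ atoms. A set $L$ of atoms \emph{meets} the requirement
if the head is outside $L\cup\{\top\}$ or $L$ includes a witness. The states
are exactly the sets that meet the following requirements.
\begin{itemize}
\item For each variable: the head is $\top$, and each atom of the variable
forms a witness.
\item For each constraint of arity at most $a$ and each atom $g$ of one of
its variables: the head is $g$, and the witnesses are the allowed tuples
containing $g$, with $g$ removed.
\item For each long clause and each atom $g$ that falsifies one of its
literals: the head is $g$, and each atom that satisfies another of its
literals forms a witness.
\end{itemize}
Merging constraints of arity at most $a$ that have the same scope preserves
the solutions and the space, and can only strengthen propagation. We assume
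that this has been done. The number $M$ of requirements then satisfies
\begin{equation}\label{eq:M}
M\le S(1+S^a+m).
\end{equation}

\section{SLIDE WITH POLYNOMIALS}

Let $p$ be a prime and let $2\le t\le w\le p$. The Reed--Solomon code
$RS(p,t,w)$ consists of the $p^t$ \emph{codewords} $(f(1),\ldots,f(w))$,
where $f$ is a polynomial over $\Fp$ of degree less than $t$. For example,
$RS(p,2,3)$ is the set of solutions of $Y_1-2Y_2+Y_3=0$. We call the elements
of $E=\{1,\ldots,w\}\times\Fp$ \emph{points}, and identify a codeword with
its set of points $(i,f(i))$. Two distinct codewords share fewer than $t$
points. Each point lies on $p^{t-1}$ codewords.

We say that a constraint $G$ \emph{contains $B$ copies} of the code if there
are $B\ge1$ disjoint \emph{blocks} of $w$ variables, and restricted domains
$D_0$, with two properties. In $D_0$, the variables of the blocks have domain
$\Fp$ and the other variables are fixed. The solutions of $G$ within $D_0$
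are exactly the assignments that give a codeword to every block.

We now define the constraint that we slide. Let $2\le t\le k$, let $d$ be
large, and let $p$ be the largest prime below $d$. By Bertrand's postulate,
$p\ge d/2$. Identify $p$ of the $d$ values with $\Fp$, and call the others
\emph{separators}. The constraint $C_t(Y_1,\ldots,Y_k)$ holds iff some $Y_i$
is a separator or $(Y_1,\ldots,Y_k)\in RS(p,t,k)$.

\begin{lemma}\label{lem:embed}
Suppose that $k\le w\le p$, $w\equiv k\pmod j$ and $n\ge w+k$. If $w=k$ or
$t\le k-j$, then $\slide_j(C_t,[X_1,\ldots,X_n])$ contains
$\lfloor n/(w+k)\rfloor$ copies of $RS(p,t,w)$.
\end{lemma}
\myproof
Let $\pi$ be the least multiple of $j$ greater than $w$, so $\pi\le w+k$.
Block $b$ consists of the $w$ variables starting at position $(b-1)\pi+1$.
Fix all variables outside the blocks to a separator. A window that is not
inside a block contains a separator, and so satisfies $C_t$. The windows
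inside a block start at offsets $0,j,\ldots,w-k$ and cover it.

Shifting the argument of a polynomial preserves its degree. Thus a codeword
on the block satisfies all these windows. Conversely, suppose they are all
satisfied. If $w=k$, the block is a codeword. If $t\le k-j$, the polynomials
of two consecutive windows agree at $t$ or more positions and are therefore
equal. So the block is again a codeword. \myqed

A \emph{sunflower} of size $r\ge2$ is a family of $r$ distinct sets whose
pairwise intersections are all equal. This common intersection is its
\emph{kernel}. The argument of Erd\H{o}s and Rado \cite{er} gives the
following bound for codewords.

\begin{lemma}\label{lem:sun}
A family of more than $(wr)^t$ codewords contains a sunflower of size $r$.
\end{lemma}
\myproof
Suppose the family has no such sunflower. We show by downward induction that
any set $K$ of at most $t$ points lies in at most $(wr)^{t-|K|}$ members.
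This is clear if $|K|=t$. If $|K|<t$, take a maximal collection of members
that include $K$ and are pairwise disjoint outside $K$. It has fewer than $r$
members, so it covers fewer than $wr$ points outside $K$. Every member that
includes $K$ contains one of these points, which gives the induction step.
Now take $K=\emptyset$. \myqed

\section{DOMAINS WITHOUT SOLUTIONS}

To defeat a small encoding, we need domains that include no codeword but do
include many small parts of codewords. A \emph{fragment} is a subset of a
codeword with at most $s=(a-1)(t-1)$ points. It may be empty. An
\emph{$(r,\eta)$-obstacle} is a random set $Z\subseteq E$ such that:
\begin{enumerate}
\item $Z$ never includes a codeword;
\item for every list of $r$ pairwise disjoint fragments, the probability that
$Z$ includes none of them is at most $\eta$.
\end{enumerate}
Obstacles are easy to find when blocks are long.

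\begin{lemma}\label{lem:long}
If $2^w\ge2p^t$, then for every $r$ there is an $(r,2e^{-r/2^s})$-obstacle.
\end{lemma}
\myproof
Keep each point independently with probability $1/2$. The result includes
none of $r$ given disjoint fragments with probability at most
$(1-2^{-s})^r\le e^{-r/2^s}$. It includes a codeword with probability at most
$p^t2^{-w}\le1/2$. Condition on there being no codeword. \myqed

Long blocks are available only when $t\le k-j$. For the exponent
$\lceil k/a\rceil$ we must work inside a single window, where dense random
domains almost always include a codeword. We exclude codewords by arithmetic
instead. Consider $RS(11,2,3)$ with $Y_1\in\{0,1,2,3\}$,
$Y_2\in\{0,4,5,10\}$ and $Y_3\in\{1,2,3,4\}$. There is no solution, since
$Y_1+Y_3$ lies between 1 and 7 while $2Y_2\bmod 11$ lies in $\{0,8,9,10\}$.

One interval test of this kind is not enough. There are only polynomially
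many of them, and an encoding could devote a clause to each. We therefore
apply many tests, and let each point fail a fraction of them.

\begin{lemma}\label{lem:short}
Fix $a$, $t$ and $w$ with $a(t-1)<w$. For every prime $p\ge w$ and every
integer $h\ge1$ there is an $(r,2^{-h^2})$-obstacle with
$2\le r\le 2^{O(h)}$.
\end{lemma}
\myproof
A \emph{test} is a random function $\varphi(i,v)=\alpha_i+\beta_iv$ from $E$
to $\Fp$. Here $\alpha\in\Fp^w$ is uniform subject to $\sum_i\alpha_i=-1$.
Independently, $\beta$ is uniform in the dual code, which consists of the
vectors orthogonal to all codewords. A point \emph{passes} the test if its
image lies in
\[ I=\{0,1,\ldots,\lfloor(p-2)/w\rfloor\}. \]
We have $|I|\ge(p-1)/w\ge p/(2w)$. The images of the points of a codeword sum
to $-1$ in $\Fp$, whereas $w$ elements of $I$ sum to an integer between $0$
and $p-2$. So in every test, some point of every codeword fails.

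Draw $wh$ independent tests. Let $Z$ be the set of points that fail fewer
than $h$ of them. The $w$ points of a codeword have at least $wh$ failures in
total, so one of them is outside $Z$. This proves the first property.

For the second property, put
\[ \gamma=(2w)^{-w},\qquad
   r_0=(4/\gamma)\,(2/\gamma)^{wh}\,2^{w+h},\qquad r=2^wr_0. \]
Among $r$ pairwise disjoint fragments, there are $r_0$ that occupy the same
set $T$ of positions. Call them $Q_1,\ldots,Q_{r_0}$. If $T$ is empty there
is nothing to prove. Otherwise,
\[ 1\le|T|\le a(t-1)-(t-1)\le w-t. \]

We claim that, for a single test, the events ``all points of $Q_l$ pass'' are
pairwise independent. The restriction of $\alpha$ to $T$ is uniform because
$|T|<w$. The restriction of $\beta$ to $T$ is uniform too. If it were not,
some non-zero vector supported on $T$ would be orthogonal to the dual code.
It would then be a non-zero codeword with at least $t$ zeros, which is
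impossible. So the $2|T|$ coefficients $\alpha_i,\beta_i$ with $i\in T$ are
independent and uniform. Two of our fragments take different values
$v\ne v'$ at each position $i\in T$, and
$(\alpha_i,\beta_i)\mapsto(\alpha_i+\beta_iv,\ \alpha_i+\beta_iv')$ is a
bijection. The images of their $2|T|$ points are thus independent and
uniform. This proves the claim, and shows that each event has probability at
least $\gamma$.

Reveal the tests one at a time. We maintain a set $J$, initially
$\{1,\ldots,r_0\}$. For the next test, let $J'$ be the set of $l\in J$ such
that all points of $Q_l$ pass. If $|J'|\ge\gamma|J|/2$, replace $J$ by $J'$.
Otherwise call the test \emph{bad} and leave $J$ unchanged. At all times
\[ |J|\ge r_0(\gamma/2)^{wh}=(4/\gamma)2^{w+h}. \]
Given the earlier tests, $|J'|$ has mean $\mu\ge\gamma|J|$ and, by pairwise
independence, variance at most $\mu$. By Chebyshev's inequality, the test is
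bad with conditional probability at most $4/\mu\le2^{-w-h}$. The probability
of $h$ or more bad tests is therefore at most
\[ \binom{wh}{h}2^{-(w+h)h}\le2^{-h^2}. \]
If fewer than $h$ tests are bad, take any $l$ in the final set $J$. The
points of $Q_l$ fail only bad tests, so $Q_l\subseteq Z$. \myqed

\section{BOUNDING THE SPACE}

We now show that an obstacle forces an encoding to have many atoms. If it has
few, we attach to each atom some small sets of points, and keep the atom
whenever $Z$ includes one of them. The atoms kept turn out to form a state,
although there is no solution. Since we build a fixpoint directly, cycles in
the network and the order of propagation play no role.

\begin{lemma}\label{lem:core}
Let $G$ contain $B$ copies of $RS(p,t,w)$. Consider an $a$-ary encoding of
$G$ that detects disentailment and has space $S$ and $M$ requirements. If
there is an $(r,\eta)$-obstacle with $r\ge2$ and $\eta M(wp)^t<1$, then
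\[ S\ge B\left(\frac{p}{4wr}\right)^t. \]
\end{lemma}
\myproof
As $S\ge B$, we may assume that $p\ge4wr$. Put $\rho=(wr)^t$.

\emph{Reducing to one block.}
Choose independent uniform codewords $P_1,\ldots,P_B$. Let $U_b$ be the
largest state within $D_0$ when blocks $1,\ldots,b$ are assigned
$P_1,\ldots,P_b$. It exists because these assignments extend to a solution.
Clearly $U_0\supseteq U_1\supseteq\cdots\supseteq U_B$.

Fix $b$ and $P_1,\ldots,P_{b-1}$. Identify $E$ with the atoms of block $b$ in
$D_0$. Write $L_P$ for the state $U_b$ obtained when $P_b=P$. Then
$L_P\subseteq U_{b-1}$ and $L_P\cap E=P$. Call an atom \emph{rare} if it lies
in $L_P$ for at least one and at most half of the codewords $P$. We claim
that there are at least $p^t/(4\rho)$ rare atoms.

The claim implies the lemma. Indeed, each rare atom lies in
$U_{b-1}\setminus U_b$ with probability at least $1/2$ over the choice of
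$P_b$. These differences are disjoint. Taking expectations, and using
$t\ge2$, we get $S\ge Bp^t/(8\rho)\ge B(p/(4wr))^t$. Suppose then that the
claim is false.

\emph{Finding kernels.}
For a family $F$ of codewords and an atom $g$, let
$F[g]=\{P\in F: g\in L_P\}$. Let $F[\top]=F$. A \emph{kernel of $g$} is the
kernel of a sunflower of size $r$ in $F[g]$. It has fewer than $t$ points.

Start with all the codewords in $F$, and repeat the following step for as
long as possible. If $g$ is rare and some $P\in F[g]$ includes no kernel of
$g$, delete $P$ from $F$ and charge it to $g$. Kernels always refer to the
current $F$.

At most $\rho$ codewords are charged to any $g$. Otherwise they contain a
sunflower of size $r$ by Lemma~\ref{lem:sun}. Just before the first member of
this sunflower was deleted, all its members were in $F[g]$. That member thus
included a kernel of $g$, and could not have been charged to $g$. It follows
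that fewer than $p^t/4$ codewords are deleted. From now on, $F$ is the final
family.

Let $g$ be $\top$, or an atom that lies in some $L_P$ and is not rare. Then
$|F[g]|>p^t/4\ge wrp^{t-1}$. A codeword intersects at most $wp^{t-1}$
codewords, so we can greedily choose $r$ pairwise disjoint members of $F[g]$.
Hence $\emptyset$ is a kernel of $g$. Together with the stopping condition
for rare atoms, this gives:
\begin{equation}\label{eq:ker}
\text{if $P\in F$ and $g\in L_P$, then $P$ includes a kernel of $g$.}
\end{equation}

\emph{Choosing the domains.}
Take a requirement with head $g$, and a kernel $K$ of $g$. Choose a sunflower
$P^1,\ldots,P^r$ in $F[g]$ with kernel $K$. Each $L_{P^l}$ is a state and
$g\in L_{P^l}\cup\{\top\}$, so $L_{P^l}$ includes a witness $W_l$. By
(\ref{eq:ker}), we can choose for each atom of $W_l$ one of its kernels
included in $P^l$. Let $Q_l$ be the union of these kernels, with $K$ removed.
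Then $Q_l\subseteq P^l\setminus K$ and $|Q_l|\le(a-1)(t-1)$. So
$Q_1,\ldots,Q_r$ are pairwise disjoint fragments.

We make one such list for each requirement and each kernel of its head. There
are at most $M(wp)^t$ lists. By the union bound, some outcome $Z$ of the
obstacle includes a fragment from every list.

\emph{Building a state.}
Let $L$ be the set of atoms that have a kernel included in $Z$. Consider a
requirement whose head is in $L\cup\{\top\}$. The head has a kernel
$K\subseteq Z$, where for $\top$ we take $K=\emptyset$. The corresponding
list has a fragment $Q_l\subseteq Z$. Each atom of $W_l$ has a kernel
included in $Q_l\cup K\subseteq Z$, so $W_l\subseteq L$. Hence $L$ meets
every requirement and is a state.

Every atom of $L$ lies in some $L_P$, so $L$ is within $D_0$. As the encoding
detects disentailment, $L$ includes a solution of $G$. Thus $L\cap E$
includes a codeword. On the other hand, let $e\in L\cap E$. Every codeword in
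$F[e]$ contains $e$, and therefore so does every kernel of $e$. This gives
$e\in Z$. So $Z$ includes a codeword, which is a contradiction. \myqed

We first combine this with the obstacle for short blocks.

\begin{theorem}\label{thm:code}
Fix $a\ge2$, $t\ge2$ and $w$ with $a(t-1)<w$. Let $G$ contain $B$ copies of
$RS(p,t,w)$. Every $a$-ary encoding of $G$ that detects disentailment and has
$m$ long clauses has space at least $Bp^t/2^{O(\sqrt{\log(Bp+m)})}$.
\end{theorem}
\myproof
We may assume that $S\le Bp^t$. By (\ref{eq:M}),
$\log(M(wp)^t)=O(\log(Bp+m))$. Let $h$ be the least positive integer with
$h^2>\log(M(wp)^t)$. Lemma~\ref{lem:short} gives an obstacle that satisfies
the hypothesis of Lemma~\ref{lem:core}, with
$r\le2^{O(\sqrt{\log(Bp+m)})}$. \myqed

Our main result follows. It matches Theorem~\ref{thm:upper} for every choice
of $k$, $j$ and $a$.

\begin{theorem}\label{thm:main}
Fix $1\le j\le k$ and $a\ge2$, and suppose that
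$t=\max(k-j,\lceil k/a\rceil)\ge2$. Let $d$ be large enough and
$n\ge(a+2)k$. Every $a$-ary encoding of $\slide_j(C_t,[X_1,\ldots,X_n])$ that
detects disentailment and has $m$ long clauses has space at least
\[ \frac{nd^{\,t}}{2^{O(\sqrt{\log(nd+m)})}}. \]
\end{theorem}
\myproof
If $t=\lceil k/a\rceil$, take $w=k$. Otherwise $t=k-j$, and we take the least
$w\ge ak$ with $w\equiv k\pmod j$. In both cases $a(t-1)<w\le(a+1)k$.
Lemma~\ref{lem:embed} gives $\Omega(n)$ copies of $RS(p,t,w)$, and
$p\ge d/2$. Apply Theorem~\ref{thm:code}. \myqed

The case $t=1$ needs no argument, since the $X_i$ alone take space $nd$. With
$a=2$ and $m=0$, the theorem covers all binary networks on which arc
consistency detects disentailment. When $n$ is polynomial in $d$, none of
them saves a factor $d^\varepsilon$ over the intersection encoding, for any
fixed $\varepsilon>0$.

For the term $k-j$, long blocks give a much smaller loss.

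\begin{theorem}\label{thm:overlap}
Fix $k$, $j\ge1$ and $a\ge2$, and suppose that $t=k-j\ge2$. Let $d$ be large
enough and $n\ge k\log d+3k$. Every $a$-ary encoding of
$\slide_j(C_t,[X_1,\ldots,X_n])$ that detects disentailment and has $m$ long
clauses has space
\[ \Omega\!\left(\frac{nd^{\,t}}{(\log d)^{t+1}(\log(nd+m))^{t}}\right). \]
\end{theorem}
\myproof
Take the least integer $w\ge k\log d$ with $w\equiv k\pmod j$. For large $d$
we have $k\le w\le p$, $2^w\ge d^k\ge2p^t$ and $n\ge w+k$.
Lemma~\ref{lem:embed} gives $\Omega(n/\log d)$ copies of $RS(p,t,w)$. We may
assume that $S\le nd^t$. Put $r=\lceil2^s\ln(4M(wp)^t)\rceil$, which is
$O(\log(nd+m))$ by (\ref{eq:M}). Lemma~\ref{lem:long} gives an
$(r,\eta)$-obstacle with $\eta M(wp)^t\le1/2$. Apply Lemma~\ref{lem:core}.
\myqed

Thus, for such $n$ polynomial in $d$, space $nd^{k-j-\varepsilon}$ requires
$2^{d^{\Omega(1)}}$ long clauses. This is so even when $a$ is larger than
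$k$.

Bessiere et al.\ suggest decision diagrams as a way to store the supports of
the slid constraint \cite{slide}. A small diagram does not guarantee a small
encoding. For $j=1$, apart from the separators, $C_{k-1}$ is the single
equation
\[ \sum_{i=0}^{k-1}(-1)^i\binom{k-1}{i}Y_{i+1}\equiv0\pmod p. \]
It therefore has a multi-valued decision diagram with at most $d$ nodes per
level, yet Theorem~\ref{thm:overlap} applies to it with exponent $k-1$.

\section{OTHER EXAMPLES}

Theorem~\ref{thm:code} is not limited to \slide. In the following examples,
encodings detect disentailment, and both $m$ and $n$ are polynomial in $d$.
The bounds for binary encodings also apply to the number of variables in CNF
encodings.

Consider first a single table constraint of fixed arity $k>a$. Take the table
$RS(p,\lceil k/a\rceil,k)$, with $p$ as before. Every $a$-ary encoding has
space at least $d^{\lceil k/a\rceil-o(1)}$. Theorem~\ref{thm:upper} with
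$n=j=k$ gives a matching upper bound for every table.

As a second example, consider $X+Y=Z$ on $\{0,\ldots,d-1\}$. Choose a prime
$p$ between $d/4$ and $d/2$. Given a binary encoding, restrict $X$ and $Y$ to
values below $p$. Add a variable $V$ with domain $\Fp$ and the binary
constraint $Z\equiv2V\pmod p$. Propagating this constraint removes the values
of $Z$ that match no value of $V$. The result is thus an encoding of
$(X,V,Y)\in RS(p,2,3)$ that detects disentailment, with at most twice the
space. So the given encoding has space at least $d^{2-o(1)}$. One auxiliary
value for each pair of summands is essentially unavoidable.

As a final example, consider \regular, which says that a sequence is accepted
by a deterministic automaton with $q$ states. Its $\slide_2$ encoding in
\cite{slide} uses ternary constraints and space $O(n(d+q))$. Take $d=p$, and
the automaton that accepts the concatenations of codewords of $RS(p,2,3)$. It
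needs only $q=2p+2$ states, as it stores a position and a partial sum. When 3
divides $n$, the constraint contains $n/3$ copies of the code. Every binary
encoding thus has space at least $nqd^{1-o(1)}$, which is nearly one value
per transition of the unrolled automaton.

\section{BOUNDING THE LENGTH}

The intersection encoding also lists up to $O(nd^k)$ allowed tuples. A
routine counting argument shows that this too is nearly optimal, if we ask
for full GAC and accept a constraint that is not explicit. We state it for
CNF. Networks given by tables of allowed tuples translate into CNF of linear
length with no loss of propagation \cite{bacchus}.

\begin{theorem}\label{thm:length}
Fix $k\ge2$ and $1\le j\le k$. For every large $d$ there is a constraint $C$
of arity $k$ on $d$ values with the following property. For all $n\ge2k$,
every CNF encoding of $\slide_j(C,[X_1,\ldots,X_n])$ on which unit
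propagation achieves GAC has $\Omega(nd^k/\log d)$ occurrences of literals.
\end{theorem}
\myproof
Let the values be $A\cup\{*,\#\}$, where $|A|=d-2$. For $R\subseteq A^k$, let
$C$ allow the tuples of $R$, the tuple $(*,\ldots,*)$, and all tuples
containing $\#$. Lay out $B=\lfloor n/(2k)\rfloor$ blocks of one window each,
as in Lemma~\ref{lem:embed}. Give their variables the domain $A\cup\{*\}$,
and fix the other variables to $\#$.

Take an encoding with $\ell$ occurrences of literals. Let $\sigma_b$ be the
partial assignment reached by unit propagation when the first $b$ blocks are
fixed to $*$. There is no conflict, and
$\sigma_0\subseteq\cdots\subseteq\sigma_B$. Let $V_b$ be the set of variables
assigned by $\sigma_b$ but not by $\sigma_{b-1}$. These sets are disjoint, so
some $V_b$ has at most $\lambda=\ell/B$ occurrences. Simplify the formula by
$\sigma_{b-1}$, and let $\psi$ consist of the remaining clauses whose
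variables all lie in $V_b$. It has at most $\lambda$ occurrences.

For $u\in A^k$, start from $\sigma_{b-1}$ and restrict the $i$th variable of
block $b$ to $\{u_i,*\}$, for each $i$. Unit propagation derives only
literals of $\sigma_b$, so it uses only clauses of $\psi$. At its fixpoint,
$u_1$ remains in the domain of the first variable iff $u\in R$. We can thus
recover $R$ from $\psi$, with the variables $x_{i,v}$ of block $b$ given
fixed names, and from the list of those that $\sigma_{b-1}$ makes false. This
takes $O(\lambda\log(\lambda+d)+d)$ bits, and the decoding does not depend on
$n$. Some $R$ has no description shorter than $(d-2)^k$ bits. For this $R$,
$\lambda=\Omega(d^k/\log d)$. \myqed

\section{RELATED WORK}

Bessiere, Katsirelos, Narodytska and Walsh showed that a propagator has a CNF
decomposition of polynomial size iff it has a monotone circuit of polynomial
size \cite{bknw}. Their translation unrolls propagation and loses a
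polynomial factor, so it does not preserve exponents. It also concerns the
size of the whole formula. We bound the number of variables while allowing
far more clauses than variables.

Dechter studied how many hidden variables a binary network needs to express a
relation \cite{dechter}. A binary network of space $S$ is described by
$O(S^2)$ bits, so counting gives $S=\Omega(d^{k/2})$ for some relation of
arity $k$. This yields neither the ceiling nor the term $k-j$, and it fails
once polynomially many clauses are free. Krapivin, Przybocki and Subercaseaux
study CNF encodings with no demand on propagation \cite{kps}. Their
superlinear lower bounds also come from counting. They show that independent
copies of a function can share much of an encoding. Lemma~\ref{lem:core}
shows that copies of our code cannot share much space when disentailment must
be detected.

Our proof owes much to monotone circuit complexity. Replacing a sunflower by
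its kernel is the idea behind Razborov's method of approximations
\cite{razborov}. Andreev \cite{andreev} and Alon and Boppana \cite{ab} used
graphs of polynomials as positive inputs and independent random sets as
negative inputs, and Lemma~\ref{lem:long} is essentially that construction.
Charging codewords to atoms resembles Haken's bottleneck counting
\cite{haken}. Nakayama and Maruoka related approximations to circuits with
cycles \cite{nm}. Cavalar, Fabris, Mukhopadhyay, Srinivasan and Yehudayoff
draw negative inputs from a random linear functional, and use the limited
independence supplied by a code \cite{cfmsy}. The sets in
Lemma~\ref{lem:short} are in the spirit of Behrend's progression-free sets
\cite{behrend} and Ruzsa's niveau sets \cite{ruzsa}. The ingredients that
give the exact exponents here are the error $2^{-h^2}$ from only $2^{O(h)}$
fragments at constant block length, and the direct construction of a fixpoint
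in which only atoms are charged.

Blum proved that monotone circuits for Boolean convolution of length $d$ need
$\Omega(d^{4/3})$ AND gates \cite{blum}. Grinchuk and Sergeev obtained a
nearly quadratic bound on their total size \cite{gs}, and a preprint of
Paterson states a quadratic bound on AND gates \cite{paterson}. These results
are related to $X+Y=Z$, but they count the gates of acyclic circuits that
compute all the possible sums. Our bound needs only the detection of failure.
Finally, Galbiati and Fischer showed that monotone circuits save nothing by
computing functions of disjoint variables together \cite{gf}.
Theorem~\ref{thm:length} combines the same principle with counting.

\section{CONCLUSIONS}

We have determined the exponent of the space needed to encode $\slide_j$ when
propagation must detect disentailment. For a slid constraint of fixed arity
$k$ and an encoding of fixed arity $a$, it is $\max(k-j,\lceil k/a\rceil)$,
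with or without polynomially many long clauses. In particular, both cases of
the intersection encoding have the best exponent among binary encodings,
including the rounding for odd $k$. The same argument gives tight exponents
for tables and ternary sums, and a nearly tight bound for a family of
\regular\ constraints. Several questions remain. We do not know whether the
loss in Theorem~\ref{thm:main} can be made polylogarithmic when
$\lceil k/a\rceil>k-j$. Nor do we know whether Theorem~\ref{thm:length} holds
for an explicit constraint, or for encodings that only detect disentailment.

\end{document}
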